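\documentclass[letterpaper,10pt,conference]{ieeeconf}
\let\proof\relax\let\endproof\relax
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\mE}{\mathbb{E}}
\newcommand{\mP}{\mathbb{P}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\sg}{\sigma^\intercal\nabla}
\newcommand{\tr}{\operatorname{tr}}

\title{\LARGE\bf The Optimal Gain of Safe-Probability Filters\\ When Violations Are Rare}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we study safety filters that push a nominal control action along the gradient of a long-term safe probability. We ask which gain such a filter should use, and whether any other feedback can buy the same safety for less. We consider fully actuated diffusions with nondegenerate noise whose nominal steady state satisfies a Poincar\'e inequality. Effort is the long-run, noise-normalized power of the correction. Risk is the long-run probability that the corrected system is unsafe within a sliding window. Suppose that violations are rare and the window is long compared with the nominal relaxation time. Then the normalized risk and effort of a gain tend to two integrals that do not depend on the system. The best gain is $F/(F^2+\cot^2\theta)$, where $F$ is the horizon-averaged nominal safe probability and $\theta$ is a tuning angle. In the limit, it multiplies the risk by $\sin 2\theta/(2\theta)$ and spends the energy $\sin^2\theta-\theta\sin\theta\cos\theta$ per nominal violation. For reversible nominal dynamics, and for stable linear dynamics with polyhedral constraints, no state feedback is asymptotically better, even a time-varying one. For the remaining systems, the filter is asymptotically within a factor $3/2$ of the best causal controller.
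\end{abstract}

\section{Introduction}

An autonomous system often has a nominal controller that performs well but violates a safety constraint too often. Wang, Jing, Kurniawan, Chern, and Nakahira~\cite{source,journal} proposed to bound the unsafe probability over a sliding time window. One of their controllers adds to the nominal action a non-negative multiple of the gradient of a long-term safe probability. Any sufficiently regular gain that satisfies their certificate is allowed. This freedom raises two questions.

\textit{Question 1: Which gain is the most economical?} Each correction departs from an action that the designer preferred, so it should be as small as the risk target permits. One difficulty is that the safe probability available offline describes the nominal system, while the risk that matters is that of the corrected system.

\textit{Question 2: Can a different feedback do better?} A general state feedback may push in other directions and may vary in time. The probability of a violation in a window is not the expectation of a running cost of the state, so dynamic programming on the state space does not identify the best feedback.

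We answer the first question when violations are rare. We answer the second exactly for two large classes of systems, and up to a factor $3/2$ for the others that we consider.

\subsection{Related Work}

\textit{Approach A: guarantees without optimal effort.} Stochastic barrier certificates~\cite{prajna,santoyo} and certificates on the safe probability~\cite{source,journal} give sufficient conditions for a risk bound. They can be combined with a pointwise minimization of the correction, but they do not determine the least long-run effort.

\textit{Approach B: optimal effort at zero risk.} The least power that confines a diffusion to a bounded domain forever is a principal Dirichlet eigenvalue. The optimal feedback is the logarithmic gradient of the eigenfunction~\cite{budhiraja}; see also~\cite{halder}. This is the closest earlier result. It corresponds to one endpoint of the curve obtained here.

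\textit{Approach C: optimal effort with stopping, resetting, or extra states.} Chance-constrained problems become amenable to dynamic programming if the process is stopped at the first violation~\cite[Chapter~2]{patil}, or if the state is augmented with a record of past violations~\cite{schmid}. Ergodic problems with penalized resets at the boundary are treated in one dimension in~\cite{nikitin}. With noise-normalized quadratic cost, stopped problems lead to logarithmic gradients, as does the control of transition paths~\cite{gao,yuan}. In our problem, the system keeps running after a violation. A state feedback that pushes on paths approaching the boundary must also push on paths returning from it, and the logarithmic gain turns out to be suboptimal.

\subsection*{Contribution of this paper}

Let $\epsilon_0$ be the nominal risk in a window of length $H$, and let $1/\gamma$ be the nominal relaxation time. We work under the assumptions of Section~\ref{S:problem}, in the limit $\epsilon_0\to0$, $\gamma H\to\infty$. We show that an explicit filter attains
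\begin{align*}
\text{risk}&\sim\epsilon_0\,\frac{\sin2\theta}{2\theta},\\
\text{effort}&\sim\frac{\epsilon_0}{H}\,(\sin^2\theta-\theta\sin\theta\cos\theta)
\end{align*}
for each $\theta\in(0,\pi/2)$. To our knowledge, this curve, the gain that attains it, and the matching lower bound are new. The filter has three advantages.

\subsubsection*{Advantage 1} Closed-loop performance from nominal data. The filter uses only nominal exit times, yet its true risk and effort are known. The error constants depend on the gain alone, and not on the dimension, dynamics, or safe set (Theorem~\ref{T:gain}).

\subsubsection*{Advantage 2} Optimality among state feedbacks. A non-asymptotic inequality holds for every state feedback (Theorem~\ref{T:converse}). It matches the curve above for reversible systems (Corollary~\ref{C:rev}), and for stable linear systems with distant polyhedral constraints (Theorem~\ref{T:linear}).

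\subsubsection*{Advantage 3} Bounded loss in general. Without reversibility or linearity, the filter asymptotically uses at most $3/2$ times the effort of any causal controller that is as safe (Theorem~\ref{T:causal}).

\section{Preliminary}

For a measure $\rho$ and a function $h$, we write $\rho(h)=\int h\,d\rho$. The indicator of a set or event $B$ is $\one_B$, the Euclidean norm is $|\cdot|$, and the pseudoinverse of $g$ is $g^\dagger$. The letter $K$ denotes a positive constant that may change between lines.

\begin{definition}[Tradeoff Curve]
For $r\in[0,1]$, let
\begin{equation}\label{eq:Phi}
\Phi(r)=\max_{0\le\theta\le\pi/2}\,(\sin^2\theta-\theta^2r).
\end{equation}
\end{definition}

The function $r_\theta=\sin2\theta/(2\theta)$ decreases strictly from $1$ to $0$ on $(0,\pi/2)$. Differentiating in $\theta$ shows that the unique maximizer for $r=r_\theta$ is $\theta$. Hence $\Phi$ is continuous, $\Phi(0)=1$, $\Phi(1)=0$, and
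\begin{equation}\label{eq:param}
\Phi(r_\theta)=\sin^2\theta-\theta\sin\theta\cos\theta,\qquad \Phi'(r_\theta)=-\theta^2 .
\end{equation}

\section{Problem Statement}\label{S:problem}

We describe the system in subsection~\ref{SS:system}, the nominal safety measures in subsection~\ref{SS:measures}, and the optimization problem in subsection~\ref{SS:goals}.

\subsection{Control System Description}\label{SS:system}

The state $X_t\in\R^n$ obeys
\[
dX_t=(f(X_t)+g(X_t)U_t)\,dt+\sigma(X_t)\,dW_t ,
\]
where $W$ is an $n$-dimensional Wiener process, $g(x)$ has rank $n$, and the input is unconstrained. Let $N$ be the nominal controller and put $b=f+gN$. We assume that $b$ and $\sigma$ are smooth and globally Lipschitz, and that $a=\sigma\sigma^\intercal$ is bounded and uniformly positive definite. In terms of the normalized correction $u_t=\sigma^{-1}g\,(U_t-N(X_t))$,
\begin{equation}\label{eq:sde}
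dX_t=b(X_t)\,dt+\sigma(X_t)(u_t\,dt+dW_t).
\end{equation}
Every $u$ is realized by $U=N+g^\dagger\sigma u$. A superscript $N$ marks probabilities for $u=0$. The nominal generator is $A=b\cdot\nabla+\frac12\tr(a\operatorname{Hess})$.

We assume that the nominal system has an invariant probability $\mu$. Its density is smooth and positive by ellipticity. Write $\|\cdot\|$ for the norm of $L^2(\mu)$, and let
\[
\En(\zeta)=\tfrac12\,\mu(|\sg\zeta|^2).
\]
We also assume the Poincar\'e inequality: for some $\gamma>0$,
\begin{equation}\label{eq:poincare}
\En(\zeta)\ge\gamma\,(\|\zeta\|^2-\mu(\zeta)^2),\qquad\zeta\in C_c^\infty(\R^n).
\end{equation}
By cutoff and mollification, it extends to bounded, locally Lipschitz $\zeta$. The nominal system is \emph{reversible} if its semigroup is self-adjoint on $L^2(\mu)$. Scalar systems and gradient systems with constant isotropic noise are reversible.

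The correction is switched on in the nominal steady state, so $X_0\sim\mu$. A \emph{causal controller} is a weak solution of~\eqref{eq:sde} in which $u$ is progressively measurable and $\mE\int_0^T|u_t|^2dt<\infty$ for all $T$. It is a \emph{state feedback} if $u_t=u(t,X_t)$ for a Borel function $u$.

We use a standard consequence of Girsanov's theorem~\cite{follmer}. Compare the law of $X$ on $[s,t]$ with that of the nominal process started from the law of $X_s$. The relative entropy is at most $\frac12\mE\int_s^t|u|^2$. In particular, $X_t$ has a density, and every bounded functional $Y$ of this piece of path satisfies
\begin{equation}\label{eq:entropy}
\mE[Y]\le\tfrac12\,\mE\!\int_s^t|u|^2+\log\mE^N[e^Y].
\end{equation}

\subsection{Probabilistic Characterization of Safe Behaviours}\label{SS:measures}

The safe set $\C\ne\R^n$ is nonempty and open. It is either a smooth domain or a convex polyhedron, and it may be unbounded. Let $\Gamma=\inf\{t\ge0:X_t\notin\C\}$. For a horizon $H>0$, define
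\begin{align*}
G(x)&=\mP^N_x(\Gamma\le H),\\
F(x)&=\frac1H\int_0^H\mP^N_x(\Gamma>T)\,dT=\frac{\mE^N_x[\min(\Gamma,H)]}{H}.
\end{align*}
Thus $F$ is the nominal safe probability of~\cite{source}, averaged over outlook horizons in $[0,H]$. It can be estimated from the same sampled trajectories.

The probability $\mP_x^N(\Gamma>T)$ solves the backward equation in $\C$ with zero boundary values~\cite{chern}. Integrating in $T$ shows that $F$ is smooth in $\C$ and satisfies
\begin{equation}\label{eq:poisson}
AF=-G/H\ \text{ in }\C,\qquad 0\le1-F\le G\ \text{ in }\R^n .
\end{equation}
Moreover, $F>0$ in $\C$ and $F=0$ outside. The exterior ball barrier and interior gradient estimates show that $F$ is locally Lipschitz on $\R^n$. We set $\nabla F=0$ outside $\C$.

The nominal risk and our small parameter are
\[
\epsilon_0=\mu(G),\qquad \eta=\epsilon_0+\frac1{\gamma H}.
\]
We also need the symmetrized exit rate
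\[
\lambda=\inf\{\En(\zeta):\zeta\in C_c^\infty(\C),\ \|\zeta\|=1\}.
\]

\subsection{Design Goals}\label{SS:goals}

Let $B_t$ be the event that $X_s\notin\C$ for some $s\in[t,t+H]$. Let $R_t=\mP(B_t)$, with the correction acting throughout the window. Put
\[
\bar R_T=\frac1T\int_0^TR_t\,dt,\qquad \bar J_T=\frac1{2T}\,\mE\!\int_0^T|u_t|^2dt .
\]
The \emph{risk} $R$ and the \emph{effort} $J$ are the upper limits of $\bar R_T$ and $\bar J_T$ as $T\to\infty$. Our goal is to find
\[
J^*(\epsilon)=\inf\{J:\text{state feedbacks with }R\le\epsilon\}.
\]
The fixed-horizon specification of~\cite{source}, in its closed-loop form, is $R_t\le\epsilon$ for all $t$. It implies $R\le\epsilon$, so our lower bounds apply to it. Our filters meet it in their steady state (Remark~\ref{R:steady}).

\section{Proposed Method}

We evaluate and optimize the gain in subsection~\ref{SS:gain}. We compare the result with all state feedbacks in subsection~\ref{SS:converse}, and with all causal controllers in subsection~\ref{SS:causal}. Throughout, $\rho_T$ is the law of $X_t$ averaged over $t\in[0,T]$.

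\subsection{Risk and Effort of a Gain}\label{SS:gain}

A \emph{gain} is a continuous function $\kappa:[0,1]\to[0,\infty)$. Its filter is
\begin{equation}\label{eq:filter}
u_t=\kappa(F(X_t))\,\sg F(X_t).
\end{equation}
If $gg^\intercal=a$, this reads $U=N+\kappa(F)\,g^\intercal\nabla F$, which has the additive form of~\cite{source}, and $|u|=|U-N|$. We do not require it to satisfy the pointwise certificate of~\cite{source}. Define $\psi(y)=\exp(-\int_y^1\kappa)$ and
\[
r(\kappa)=\Big(\int_0^1\psi^{-2}\Big)^{-1}\le1,\qquad j(\kappa)=\int_0^1(\psi')^2 .
\]
We also use the scale function $S(y)=r(\kappa)\int_0^y\psi^{-2}$, which increases from $0$ to $1$.

\begin{theorem}\label{T:gain}
For every gain $\kappa$, there are constants $K,\eta_0>0$, depending only on $\kappa$, with the following property. For every system of Section~\ref{S:problem} with $\eta\le\eta_0$, the filter~\eqref{eq:filter} is a state feedback and satisfies
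\[
\Big|\frac R{\epsilon_0}-r(\kappa)\Big|+\Big|\frac{HJ}{\epsilon_0}-j(\kappa)\Big|\le K\sqrt\eta .
\]
\end{theorem}

\begin{proof}[Proof (Theorem~\ref{T:gain})]
We use Lemmas~\ref{L:ito}--\ref{L:square}, which are proved below. Lemma~\ref{L:ito} shows that the filter is well posed. Terms $o(1)$ refer to $T\to\infty$. By~\eqref{eq:poisson}, for $h\in C^2[0,1]$, the drift of $h(F(X_t))$ inside $\C$ is
\begin{equation}\label{eq:drift}
D_h=\big(\tfrac12h''+\kappa h'\big)(F)\,|\sg F|^2-\frac{h'(F)G}{H}.
\end{equation}
Note that $\frac12h''+\kappa h'=(\psi^2h')'/(2\psi^2)$.

First, we evaluate the effort. Choose $h$ with $h'(y)=\psi(y)^{-2}\int_0^y(\psi')^2$. Then $h'(0)=0$, $h'(1)=j(\kappa)$, and the first term of~\eqref{eq:drift} equals $\frac12|u|^2$. Lemma~\ref{L:ito} gives
\begin{equation}\label{eq:effort}
H\bar J_T=\rho_T(h'(F)G)+o(1).
\end{equation}
By~\eqref{eq:close} in Lemma~\ref{L:energy},
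\[
\rho_T(G)\le2\epsilon_0+4\bar J_T/\gamma\le 2\epsilon_0+4\eta H\bar J_T .
\]
For small $\eta_0$, inserting this into~\eqref{eq:effort} yields $H\bar J_T\le K\epsilon_0$ for large $T$. Hence $\bar J_T/\gamma\le K\epsilon_0\eta$. Applying~\eqref{eq:close} to $G$ and $G^2$, and using Lemma~\ref{L:square}, we obtain
\begin{equation}\label{eq:moments}
|\rho_T(G)-\epsilon_0|\le K\epsilon_0\sqrt\eta,\qquad\rho_T(G^2)\le K\epsilon_0\eta
\end{equation}
for large $T$. Let $w$ be $h'$ or $S'$. Both are Lipschitz, so $|w(F)-w(1)|\le KG$ by~\eqref{eq:poisson}. Therefore
\begin{equation}\label{eq:freeze}
|\rho_T(w(F)G)-w(1)\epsilon_0|\le K\epsilon_0\sqrt\eta .
\end{equation}
Together with~\eqref{eq:effort}, this proves the estimate for $J$.

Next, we evaluate the risk. Let $Z_t=S(F(X_t))$ and $Q_t=(S'(F)G)(X_t)$. Since $\psi^2S'$ is constant, $Z$ has the bounded drift $-Q_t/H$ inside $\C$. Also, $Z$ is continuous and vanishes outside $\C$. Let $\tau$ be the first time in $[t,t+H]$ at which $X\notin\C$, with $\tau=t+H$ if there is none. Optional stopping gives
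\[
\mE[Z_t]=\mE[Z_{t+H}\one_{B_t^c}]+\frac1H\,\mE\!\int_t^{\tau}Q_s\,ds .
\]
Rearranging,
\begin{align*}
R_t&=\mE[Z_{t+H}-Z_t]+\frac1H\int_t^{t+H}\mE[Q_s]\,ds+e_t,\\
e_t&=\mE\Big[\one_{B_t}\Big(1-Z_{t+H}-\frac1H\int_\tau^{t+H}Q_s\,ds\Big)\Big].
\end{align*}
We average over $t\in[0,T]$. The first term contributes $o(1)$, and the second contributes $\rho_T(S'(F)G)+o(1)$. Both $1-Z_s$ and $Q_s$ lie in $[0,KG(X_s)]$. By the Cauchy--Schwarz inequality and~\eqref{eq:moments}, the average of $|e_t|$ is, for large $T$, at most
\[
K\sqrt{\bar R_T\,\epsilon_0\eta}\le K\sqrt\eta\,(\bar R_T+\epsilon_0).
\]
Since $S'(1)=r(\kappa)$, estimate~\eqref{eq:freeze} now gives
\[
|\bar R_T-r(\kappa)\epsilon_0|\le K\sqrt\eta\,(\bar R_T+\epsilon_0)+o(1).
\]
If $K\sqrt{\eta_0}\le\frac12$, this implies $\bar R_T\le3\epsilon_0+o(1)$, and the estimate for $R$ follows.
\end{proof}

\begin{lemma}\label{L:ito}
The closed loop~\eqref{eq:sde},~\eqref{eq:filter} has a unique global strong solution, and $\mE\int_0^T|\sg F(X_t)|^2dt\le1+2T/H$. If $h\in C^2[0,1]$ and $h'(0)=0$, then
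\[
\mE[h(F(X_T))-h(F(X_0))]=\mE\!\int_0^T(\one_\C D_h)(X_t)\,dt .
\]
\end{lemma}

\begin{proof}
The drift is locally bounded and the noise is smooth and nondegenerate. Hence a unique strong solution exists up to explosion~\cite{veretennikov}. Let $\tau_m$ be its exit time from the ball of radius $m$. Choose continuous functions $\omega_k\ge0$ that vanish near $0$ and increase to $\one_{(0,1]}$. Define $h_k$ by $h_k''=\omega_kh''$, $h_k'(0)=0$, and $h_k(0)=h(0)$. Then $h_k(F)$ is constant near $\R^n\setminus\C$, so it is $C^2$ on $\R^n$ and It\^o's formula applies.

Take $h(y)=y^2$ first. Since $\kappa h_k'\ge0$, $h_k'\le2$, and $0\le h_k\le1$, formula~\eqref{eq:drift} gives
\[
\mE\!\int_0^{\min(T,\tau_m)}\omega_k(F)|\sg F|^2dt\le1+2T/H .
\]
Let $k\to\infty$. The stopped laws then have relative entropy bounded uniformly in $m$ with respect to the stopped nominal laws. Since $\mP^N(\tau_m\le T)\to0$, also $\mP(\tau_m\le T)\to0$. This proves the first claim. For general $h$, we have $h_k\to h$ in $C^1$, and $h_k''\to h''$ boundedly on $(0,1]$. Dominated convergence proves the second claim.
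\end{proof}

The next lemma rests on the standard $L^2$ bound for Feynman--Kac semigroups~\cite{wu}, \cite[Appendix~1]{kipnis}.

\begin{lemma}\label{L:energy}
Consider any causal controller. Let $V(t,x)$ be bounded and Borel, with $\mu(V(t,\cdot)\zeta^2)\le\En(\zeta)$ for all $t$ and all $\zeta\in C_c^\infty(\R^n)$. Then
\begin{equation}\label{eq:FK}
\mE\!\int_0^TV(t,X_t)\,dt\le T\bar J_T .
\end{equation}
Moreover, every Borel function $w:\R^n\to[0,1]$ satisfies
\begin{equation}\label{eq:close}
\big|\sqrt{\rho_T(w)}-\sqrt{\mu(w)}\big|\le\sqrt{2\bar J_T/\gamma}.
\end{equation}
\end{lemma}

\begin{proof}
On a ball, let $z$ be the weak solution of $\partial_tz+Az+Vz=0$ with zero boundary values and $z(T,\cdot)=1$. Invariance of $\mu$ gives $\mu(\zeta A\zeta)=-\En(\zeta)$ for test functions. Hence
\[
\tfrac{d}{dt}\|z\|^2=2\En(z)-2\mu(Vz^2)\ge0,
\]
and $\mu(z(0,\cdot))\le\|z(0,\cdot)\|\le1$. As the ball grows, the Feynman--Kac formula gives $\mE^N\exp\int_0^TV\,dt\le1$. Now~\eqref{eq:FK} follows from~\eqref{eq:entropy}.

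Let $p=d\rho_T/d\mu$ and $p_k=\min(\sqrt p,k)+1/k$. The Cauchy--Schwarz inequality gives $\mu(\zeta)^2\le\mu(p_k)\mu(\zeta^2/p_k)$. By~\eqref{eq:poincare}, the function $V=\gamma(1-\mu(p_k)/p_k)$ is therefore allowed in~\eqref{eq:FK}. Thus $1-\mu(p_k)\mu(p/p_k)\le\bar J_T/\gamma$. Since $p/p_k\le\sqrt p+p$, we can let $k\to\infty$ and obtain
\[
\|\sqrt p-1\|^2=2-2\mu(\sqrt p)\le2-2\mu(\sqrt p)^2\le2\bar J_T/\gamma .
\]
The triangle inequality for $\sqrt{wp}$ and $\sqrt w$ gives~\eqref{eq:close}.
\end{proof}

\begin{lemma}\label{L:square}
We have $\mu(G^2)\le16\,\epsilon_0\eta$.
\end{lemma}

\begin{proof}
Apply Lemma~\ref{L:ito} with $\kappa=0$ and $h(y)=y^2$. By stationarity, $\En(F)=\mu(FG)/H\le\epsilon_0/H$. Since $0\le\mu(1-F)\le\epsilon_0$, inequality~\eqref{eq:poincare} gives
\[
\|1-F\|^2\le\epsilon_0^2+\epsilon_0/(\gamma H).
\]
Let $F_2$ be the function $F$ for the horizon $2H$. The nominal risk for that horizon is at most $2\epsilon_0$, so $\|1-F_2\|^2\le4\epsilon_0^2+\epsilon_0/(\gamma H)$. Finally, $G\le2(1-F_2)$, because $\mP_x^N(\Gamma\le T)\ge G(x)$ for $T\ge H$.
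\end{proof}

Theorem~\ref{T:gain} reduces Question~1 to a variational problem on $[0,1]$.

\begin{corollary}\label{C:gain}
Let $\theta\in(0,\pi/2)$. Among all gains with $r(\kappa)\le r_\theta$, the unique minimizer of $j(\kappa)$ is
\begin{equation}\label{eq:opt}
\kappa_\theta(y)=\frac{y}{y^2+\cot^2\theta}.
\end{equation}
It satisfies $r(\kappa_\theta)=r_\theta$ and $j(\kappa_\theta)=\Phi(r_\theta)$.
\end{corollary}

\begin{proof}[Proof (Corollary~\ref{C:gain})]
The planar curve $c(y)=\psi(y)e^{i\theta S(y)}$ starts on the real axis and ends at $e^{i\theta}$. Since $\int_0^1\psi^2(S')^2=r(\kappa)$,
\[
j(\kappa)+\theta^2r(\kappa)=\int_0^1|c'|^2\ge\sin^2\theta .
\]
Equality holds only for the vertical segment $c(y)=\cos\theta+iy\sin\theta$. This forces $\psi^2=\cos^2\theta+y^2\sin^2\theta$, which is equivalent to~\eqref{eq:opt}. For this $\psi$, we have $\int_0^1\psi^{-2}=\theta/(\sin\theta\cos\theta)$ and $(\psi')^2=\sin^2\theta\,(1-\psi^{-2}\cos^2\theta)$. These identities give the stated values.
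\end{proof}

\begin{remark}\label{R:steady}
The filtered system is a nonexplosive, nondegenerate diffusion with locally bounded drift, so it is strong Feller and irreducible. For small $\eta$, estimate~\eqref{eq:close} keeps a fixed positive part of $\rho_T$ in a large ball. The Krylov--Bogoliubov argument then gives an invariant probability, and Doob's theorem gives convergence to it from every initial state~\cite{daprato}. Thus $R_t\to R$, and $R_t=R$ for all $t$ in the steady state.
\end{remark}

\subsection{Optimality among State Feedbacks}\label{SS:converse}

We now drop the form~\eqref{eq:filter}. The planar picture survives if the angle is built from the safe probability of the feedback under study. The splitting into sine and cosine is the IMS localization formula~\cite{simon}. The new ingredient is Lemma~\ref{L:test}, which bounds the localization error by the window risk.

\begin{theorem}\label{T:converse}
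For every system of Section~\ref{S:problem}, every state feedback, and every $\theta\in[0,\pi/2]$,
\begin{equation}\label{eq:converse}
HJ+\theta^2R\ge\lambda H\,(1-2R)\sin^2\theta .
\end{equation}
\end{theorem}

\begin{proof}[Proof (Theorem~\ref{T:converse})]
Fix $s\in[0,H)$, an integer $m\ge1$, and $\delta\in(0,\frac12)$. Put $s_k=s+kH$. On each interval $[s_k,s_{k+1})$ with $0\le k<m$, take the function $v$ from Lemma~\ref{L:test} below, and define
\[
V=\lambda\sin^2(\theta v)-\tfrac12\theta^2|\sg v|^2 .
\]
Set $V=0$ at all other times. For fixed $t$ and $\zeta\in C_c^\infty(\R^n)$, expanding the gradients gives
\begin{align*}
\En(\zeta)+\tfrac12\theta^2\mu(\zeta^2|\sg v|^2)
&=\En(\zeta\sin\theta v)+\En(\zeta\cos\theta v)\\
&\ge\lambda\,\mu(\zeta^2\sin^2\theta v).
\end{align*}
The inequality holds because $\zeta\sin\theta v$ is Lipschitz with compact support in $\C$. Hence~\eqref{eq:FK} applies to $V$.

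By concavity, $\sin\theta v\ge v\sin\theta$. We insert the bounds of Lemma~\ref{L:test} into~\eqref{eq:FK} with $T=(m+1)H$, and let $\delta\to0$. This gives
\[
T\bar J_T\ge\sum_{k=0}^{m-1}\big[\lambda H(1-2R_{s_k})\sin^2\theta-\theta^2R_{s_k}\big].
\]
Averaging over $s\in[0,H)$ replaces $\sum_kR_{s_k}$ by $m\bar R_{mH}$. Dividing by $m$ and letting $m\to\infty$ proves~\eqref{eq:converse}.
\end{proof}

\begin{lemma}\label{L:test}
Consider a state feedback, a window $I=[s,s+H]$, and $\delta\in(0,\frac12)$. There is a Lipschitz function $v:I\times\R^n\to[0,1]$, vanishing for $x$ outside a compact subset of $\C$, such that
\begin{align}
\mE[v(t,X_t)^2]&\ge1-2R_s-6\delta\quad(t\in I),\label{eq:mass}\\
\tfrac12\,\mE\!\int_I|\sg v(t,X_t)|^2dt&\le R_s+5\delta .\label{eq:cap}
\end{align}
\end{lemma}

\begin{proof}
A path that stays in $\C$ during $I$ has compact range in $\C$. Hence there are a smooth bounded open set $O$ with $\overline O\subset\C$, and a function $\chi\in C_c^\infty(O)$ with values in $[0,1]$, such that
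\begin{equation}\label{eq:inner}
\mE[\chi(X_{s+H})\one_{\{X\in O\text{ on }I\}}]\ge1-R_s-\delta .
\end{equation}
Smooth compactly supported functions are dense in $L^2$ of any finite Borel measure. So there is such a function $\tilde u(t,x)$ with $\mE\int_I|u_t-\tilde u(t,X_t)|^2dt\le\delta^2$. This is the only step that uses the state feedback assumption. Let $v$ solve
\[
\partial_tv+Av+\tilde u\cdot\sg v=0\quad\text{in }I\times O,
\]
with $v=0$ on $\partial O$ and $v(s+H,\cdot)=\chi$. The data are compatible to all orders, so $v$ is smooth on $I\times\overline O$. It takes values in $[0,1]$. Extend it by zero.

The function $v^2$ has Lipschitz first derivatives, and $\mP(X_t\in\partial O)=0$. Thus It\^o's formula applies to $v^2$ by mollification. The drift of $v(t,X_t)^2$ is $|\sg v|^2+2v\,(u-\tilde u)\cdot\sg v$. With $E=\mE\int_I|\sg v|^2dt$, we obtain
\begin{equation}\label{eq:Ebound}
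E\le1-\mE[v(s,X_s)^2]+2\delta\sqrt E .
\end{equation}
In particular, $\sqrt E\le2$.

Next, apply It\^o's formula to $v$ from time $t$ until $X$ is outside $O$ or the window ends. The drift is $(u-\tilde u)\cdot\sg v$, so~\eqref{eq:inner} gives
\[
\mE[v(t,X_t)]\ge1-R_s-\delta-\delta\sqrt E\ge1-R_s-3\delta .
\]
Since $v^2\ge2v-1$, this proves~\eqref{eq:mass}. Inserting~\eqref{eq:mass} into~\eqref{eq:Ebound} proves~\eqref{eq:cap}.
\end{proof}

\begin{corollary}\label{C:frontier}
Consider a sequence of problems as in Section~\ref{S:problem}, possibly of varying dimension, such that
\begin{equation}\label{eq:criterion}
\eta\to0,\qquad\liminf\lambda H/\epsilon_0\ge1 .
\end{equation}
Then, for every $r\in(0,1)$,
\begin{equation}\label{eq:frontier}
J^*(r\epsilon_0)=(\Phi(r)+o(1))\,\epsilon_0/H .
\end{equation}
\end{corollary}

\begin{proof}[Proof (Corollary~\ref{C:frontier})]
Divide~\eqref{eq:converse} by $\epsilon_0$, use $R\le r\epsilon_0\to0$, and choose $\theta$ with $r_\theta=r$. This gives the lower bound. For any $\theta'\in(\theta,\pi/2)$, Theorem~\ref{T:gain} shows that the gain $\kappa_{\theta'}$ is eventually feasible, with $HJ/\epsilon_0\to\Phi(r_{\theta'})$. Letting $\theta'\downarrow\theta$ gives the upper bound.
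\end{proof}

\begin{corollary}\label{C:rev}
Suppose that the nominal system is reversible, and let $r\in(0,1)$. Then
\[
J^*(r\epsilon_0)\ge(\Phi(r)-2\eta)\,\epsilon_0/H .
\]
Formula~\eqref{eq:frontier} holds along every sequence of reversible problems with $\eta\to0$.
\end{corollary}

\begin{proof}[Proof (Corollary~\ref{C:rev})]
We first derive the hitting time bound of Aldous and Brown~\cite{aldous} in our setting. The semigroup $P_t$ of the nominal process killed outside $\C$ is self-adjoint, and the spectrum of its negative generator starts at $\lambda$. For $\lambda'>\lambda$, take a unit vector $\zeta$ in the spectral subspace of $[\lambda,\lambda']$. By~\eqref{eq:poincare}, $\mu(\zeta)^2\ge1-\lambda'/\gamma$. The projection of $\one_\C$ onto this subspace has squared norm at least $\mu(\zeta)^2$, so
\[
1-\epsilon_0=\mu(\one_\C P_H\one_\C)\ge e^{-\lambda'H}(1-\lambda'/\gamma).
\]
Letting $\lambda'\downarrow\lambda$ gives $\epsilon_0\le\lambda H+\lambda/\gamma$. Hence $\lambda H/\epsilon_0\ge1-1/(\gamma H)$, which proves the second claim. The first claim is trivial if $\eta\ge\frac12$. Otherwise, $R\le\epsilon_0$ implies $\lambda H(1-2R)\ge(1-2\eta)\epsilon_0$, and the claim follows from~\eqref{eq:converse} and~\eqref{eq:Phi}.
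\end{proof}

\subsection{Comparison with All Causal Controllers}\label{SS:causal}

Let $\Phi_0(r)=1-r+r\log r$. This is the familiar relative entropy rate of a Poisson process of intensity $r$ with respect to one of unit intensity.

\begin{theorem}\label{T:causal}
Let $r\in(0,1)$. For every system of Section~\ref{S:problem}, every causal controller with $R\le r\epsilon_0$ satisfies
\[
HJ/\epsilon_0\ge\Phi_0(r)-3\sqrt\eta\ge\tfrac23\,\Phi(r)-3\sqrt\eta .
\]
Consequently, for fixed $\theta\in(0,\pi/2)$ and $\eta\to0$, the gain $\kappa_\theta$ uses at most $\frac32+o(1)$ times the effort of any causal controller whose risk is no larger.
\end{theorem}

\begin{proof}[Proof (Theorem~\ref{T:causal})]
Apply~\eqref{eq:entropy} on $[t,t+H]$ with $Y=\one_{B_t}\log r$. Since $\mE^N[e^Y]=1-(1-r)\mE[G(X_t)]$, we get
\[
\tfrac12\,\mE\!\int_t^{t+H}|u|^2\ge R_t\log r+(1-r)\,\mE[G(X_t)].
\]
We may assume $HJ\le\epsilon_0$, because $\Phi_0\le1$. Then~\eqref{eq:close} gives $\liminf_T\rho_T(G)\ge\epsilon_0(1-2\sqrt{2\eta})$. Averaging over $t$ proves the first inequality.

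For the second, Euler's product formula gives
\[
r_\theta=\prod_{k\ge1}\Big(1-\frac{4\theta^2}{k^2\pi^2}\Big)\le e^{-2\theta^2/3}.
\]
By~\eqref{eq:param}, $-\Phi'(r)\le\frac32\log(1/r)=-\frac32\Phi_0'(r)$. Integrating from $r$ to $1$ gives $\Phi\le\frac32\Phi_0$. The last claim follows from Theorem~\ref{T:gain} and Corollary~\ref{C:gain}.
\end{proof}

\begin{remark}
The entropy bound $\Phi_0$ cannot replace Theorem~\ref{T:converse}. As $r\to1$, we have $\Phi(r)\sim\frac34(1-r)^2$, whereas $\Phi_0(r)\sim\frac12(1-r)^2$. As $r\to0$, the saving relative to the zero-risk endpoint is $1-\Phi(r)\sim\frac{\pi^2}4r$, whereas $1-\Phi_0(r)\sim r\log(1/r)$.
\end{remark}

\section{Example Use Case}

We apply the results to linear systems, which in general are not reversible, and compare three gains.

\subsection{Algorithms for Comparison}

\begin{itemize}
\item Proposed gain~\eqref{eq:opt}: Here $j=\Phi(r)$.
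\item Logarithmic gain $\kappa(y)=1/(y+c)$, $c>0$: This is the feedback $\sg\log(F+c)$ suggested by the stopped problems of Approach~C. Here $r=c/(1+c)$ and $j=(1-r)^2$.
\item Constant gain $\kappa=c>0$: Here $r=2c/(e^{2c}-1)$ and $j=c(1-e^{-2c})/2$.
\end{itemize}

\subsection{Settings}

Let $b(x)=Mx$ with $M$ Hurwitz, and let $\sigma$ be constant and invertible. Let $\C=\ell\,\mathcal P$, where $\mathcal P\ne\R^n$ is a fixed open convex polyhedron containing the origin. The limit $\ell\to\infty$ is equivalent to small noise with a fixed safe set. The law $\mu$ is Gaussian, so~\eqref{eq:poincare} holds with $\gamma$ independent of $\ell$.

\subsection{Results}

\begin{theorem}\label{T:linear}
In this setting, let $\ell\to\infty$ and $H\to\infty$ so that $\epsilon_0\to0$. Then~\eqref{eq:frontier} holds for every $r\in(0,1)$. The condition $\epsilon_0\to0$ holds, for example, if $H$ grows at most polynomially in $\ell$.
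\end{theorem}

\begin{proof}[Proof (Theorem~\ref{T:linear})]
We verify~\eqref{eq:criterion}. A linear change of coordinates makes $\mu$ standard Gaussian, so that $M+M^\intercal=-a$. After rescaling $\ell$, we can write $\C=\bigcap_i\{n_i\cdot x<\ell d_i\}$, with finitely many distinct unit vectors $n_i$ and $\min_id_i=1$. Let $\varphi$ be the standard normal density, and put
\[
c_i=\tfrac12\,n_i^\intercal an_i,\qquad\nu=\ell\varphi(\ell)\sum_{i:\,d_i=1}c_i .
\]

First, we bound $\epsilon_0$ from above. Under the nominal dynamics, $n_i\cdot X_t$ is a continuous, centered, stationary Gaussian process. Its covariance is $1-c_i|t|+o(|t|)$ near $0$, and is less than $1$ for $t\neq0$. Pickands' theorem~\cite{pickands}, \cite[Chapter~12]{leadbetter} states that such a process reaches the level $z$ during $[0,1]$ with probability $(1+o(1))c_iz\varphi(z)$ as $z\to\infty$. A union bound gives
\begin{equation}\label{eq:upper}
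\epsilon_0\le(1+o(1))(H+1)\,\nu .
\end{equation}
This also proves the last claim of the theorem.

It remains to show that $\lambda\ge(1-o(1))\nu$. Let $\zeta\in C_c^\infty(\C)$ with $\|\zeta\|=1$. We may assume $\En(\zeta)\le\nu$. Put $m=\mu(\zeta)$ and $q=m-\zeta$. By~\eqref{eq:poincare},
\[
\|q\|^2\le\En(\zeta)/\gamma,\qquad m^2\ge1-\nu/\gamma .
\]
For a smooth vector field $Y$ with bounded derivative, Gaussian integration by parts gives
\begin{equation}\label{eq:parts}
\mu\big(q^2(x\cdot Y-\operatorname{div}Y)\big)=2\mu(q\,Y\cdot\nabla q).
\end{equation}
Taking $Y=x$ and using Young's inequality,
\begin{equation}\label{eq:second}
\mu(|x|^2q^2)\le2n\|q\|^2+4\mu(|\nabla q|^2)\le K\En(\zeta),
\end{equation}
where $K$ now denotes constants independent of $\ell$ and $\zeta$.

Next, choose a smooth $\chi$ with values in $[0,1]$ such that $\chi=0$ for $|x|\le\ell/2$, $\chi=1$ for $|x|\ge\ell$, and $|\nabla\chi|\le K/\ell$. Take $Y=\frac12\chi\,ax$. Outside $\C$, we have $q=m$ and $\chi=1$. The right side of~\eqref{eq:parts} is at most
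\[
\En(\zeta)+\tfrac12\mu(\one_\C\,\chi q^2x^\intercal ax).
\]
The left side is at least
\[
m^2\Lambda+\tfrac12\mu(\one_\C\,\chi q^2x^\intercal ax)-K\mu(q^2\one_{\{|x|\ge\ell/2\}}),
\]
where $\Lambda=\frac12\mu(\one_{\R^n\setminus\C}\,(x^\intercal ax-\tr a))$. Combining these bounds with~\eqref{eq:second} gives
\[
m^2\Lambda\le(1+K/\ell^2)\,\En(\zeta).
\]
The integral of $\frac12(x^\intercal ax-\tr a)$ over the half-space $\{n_i\cdot x\ge z\}$ is $c_i\int_z^\infty(y^2-1)\varphi(y)\,dy=c_iz\varphi(z)$. Two distinct unsafe half-spaces meet only where $|x|\ge(1+c)\ell$, for a fixed $c>0$. By inclusion and exclusion, $\Lambda=(1+o(1))\nu$. Hence $\lambda\ge(1-o(1))\nu$. Together with~\eqref{eq:upper} and $H\to\infty$, this gives~\eqref{eq:criterion}.
\end{proof}

Table~\ref{tb} evaluates the formulas for the three gains. For a small risk reduction ($r\to1$), the logarithmic gain uses $4/3$ times the optimal effort. For a large reduction ($r\to0$), the normalized effort of the constant gain diverges, while that of the proposed gain stays below $1$.

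\begin{table}[h]
\caption{Limiting effort $HJ/\epsilon_0$, evaluated from the closed forms}
\label{tb}
\centering
\begin{tabular}{|c|c|c|c|}
\hline
\textbf{Risk ratio} $R/\epsilon_0$ & $0.5$ & $0.1$ & $0.01$\\
\hline\hline
Proposed gain & $0.210$ & $0.776$ & $0.976$\\ \hline
Logarithmic gain & $0.250$ & $0.810$ & $0.980$\\ \hline
Constant gain & $0.225$ & $0.879$ & $1.616$\\ \hline
Causal lower bound $\Phi_0$ & $0.153$ & $0.670$ & $0.944$\\ \hline
\end{tabular}
\end{table}

\section{Conclusion}

In this paper, we studied the least noise-normalized effort needed to reduce a rare sliding-window risk in a fully actuated, nondegenerate diffusion. We computed the limiting performance of every gain on the horizon-averaged safe probability and found the best one. It is asymptotically optimal among all state feedbacks for reversible systems, and for stable linear systems with polyhedral constraints. For other systems satisfying a Poincar\'e inequality, we located the normalized optimum between $\Phi_0$ and $\Phi\le\frac32\Phi_0$, but did not determine it. Underactuation, degenerate noise, and input constraints are outside the scope of our proofs.

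\end{document}
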